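# Nash Equilibria in Graphical Games on Paths and Cycles

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Elkind, Goldberg and Goldberg showed that a graphical game with two actions per player can be solved in polynomial time if its graph has maximum degree 2, and with $O(n^2)$ arithmetic operations if the graph is an $n$-vertex path. We improve the bound for paths to $O(n)$ arithmetic operations. We then show that two actions is the limit of tractability at degree 2, unless PPAD is solvable in polynomial time: with three actions per player, finding an $\epsilon$-Nash equilibrium of a graphical game on a cycle is PPAD-complete when $\epsilon$ is given in binary. This reduction uses payoffs that are not of polymatrix form. For polymatrix games, we prove that finding an exact equilibrium on a path is PPAD-complete with four actions per player. The previous bound for paths, due to Deligkas, Fearnley and Savani, was 400 actions.

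**General Terms:** Algorithms, Economics, Theory

**Keywords:** Graphical games, polymatrix games, Nash equilibrium, PPAD-completeness

## 1. INTRODUCTION

In a graphical game [7], the players are the vertices of a graph, and each player cares only about its own action and those of its neighbours. With two actions per player and maximum degree 3, computing an equilibrium is already PPAD-complete [3]. The search for efficient algorithms has therefore concentrated on trees, paths and cycles.

Elkind, Goldberg and Goldberg [5] gave a quadratic algorithm for two-action games on paths, and a polynomial-time algorithm for two-action games on all graphs of maximum degree 2. On the negative side, Deligkas, Fearnley and Savani [4] proved PPAD-hardness for paths with 400 actions per player. This leaves a wide gap in the number of actions. We close the gap for graphs of maximum degree 2, narrow it to a single case for paths, and reduce the cost of the path algorithm to a linear number of arithmetic operations.

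### 1.1 Background

Kearns, Littman and Singh [7] solve tree games in two passes. The upstream pass computes, for each edge, the pairs of strategies that extend to an equilibrium of the subtree below it. This set is the *best response policy*. The downstream pass then selects a consistent profile. Littman, Kearns and Singh [8] proposed keeping only a curve that crosses each policy, called a *breakpoint policy*. Elkind et al. [5] found an error in that algorithm and repaired it. On a path their curves have $O(n)$ segments, and recomputing a curve at every vertex costs $O(n^2)$ in total.

The paper [5] also gives an exponential lower bound for two-pass algorithms on trees, and a PPAD-hardness theorem for two-action games of degree 3 and constant pathwidth. Building on work of Mehta [9], Deligkas et al. [4] proved hardness for polymatrix games on trees with 20 actions and on paths with 400 actions, and asked what happens on paths with fewer actions. In their reduction a mixed strategy stores a whole layer of an arithmetic circuit, so the number of actions grows with the width of the circuit.

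These hardness results concern exact or very accurate equilibria. For bounded degree and a bounded number of actions, discretization finds an $\epsilon$-equilibrium on a tree in time polynomial in the input size and $1/\epsilon$ [7]. The same method applies to a cycle after enumerating the strategies at the two ends of one edge.

### 1.2 Our Results

In Section 3 we show that a breakpoint policy on a path can be updated in constant amortized time. This improves the quadratic bound in Theorem 1 of [5].

THEOREM 1. *An exact Nash equilibrium of a two-action graphical game on an $n$-vertex path can be found with $O(n)$ arithmetic operations and comparisons. If the payoffs are $L$-bit rationals, all numbers involved have $O(nL)$ bits.*

In Sections 4 and 5 we show that the degree-2 algorithm of [5] is unlikely to extend to even one more action.

THEOREM 2. *Given a three-action graphical game on a cycle and a rational $\epsilon>0$ written in binary, it is PPAD-complete to find an $\epsilon$-Nash equilibrium.*

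Duplicating actions extends the hardness to every larger number of actions. Together with [5], this determines the complexity of the problem at maximum degree 2 for every fixed number of actions.

The games of Theorem 2 multiply the probabilities of different neighbours, so they are not polymatrix games. In Section 6 we use a fourth action to dispense with both the products and the cycle.

THEOREM 3. *It is PPAD-complete to find an exact Nash equilibrium of a four-action polymatrix game on a path.*

The obstacle to Theorem 2 is lack of memory. A mixed strategy on three actions holds two real numbers. A point of a planar fixed point problem occupies both, leaving no room for intermediate results. We therefore evaluate Boolean circuits by homeomorphisms of the plane, which can be undone afterwards. Their inverses are 2-Lipschitz, and this limits the damage done at points where the evaluation fails. We then approximate these homeomorphisms by rational maps that three-action players can enforce.

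Several ingredients come from earlier work. Averaging over samples and gadgets based on matching pennies are from [3], and sampling along a diagonal is from [2]; see also [9, 4]. Storing two stacks in the coordinates of a point follows Moore [10]. Fast rational approximation of $|y|$ is due to Newman [11], and obtaining such approximations by quadrature is a method of Stenger [12]. Approximation by compositions of Hénon-like maps has been studied in dynamics [13]. Here we need exponential accuracy from polynomially many maps, and we prove the required statements directly.

We do not settle three-action games on paths, or the question from [5] about two-action games on trees.

## 2. PRELIMINARIES AND NOTATION

A profile of mixed strategies is an *$\epsilon$-Nash equilibrium* if no player can gain more than $\epsilon$ by deviating. We allow arbitrary rational payoffs. Rescaling them to $[0,1]$, and rescaling $\epsilon$ with them, changes bit lengths only polynomially.

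The expected payoff of an action is affine in the mixed strategy of each neighbour separately. Conversely, every such function is the expected payoff for the table given by its values at pure strategies. The game is a *polymatrix game* if each of these functions is a sum of affine functions of single neighbours. We specify games by giving these functions.

The problems in Theorems 2 and 3 belong to PPAD by [3] and [6], respectively, so only hardness has to be proved.

We write $t_+=\max(t,0)$. Points of the plane are written $z=(x,y)$, and $|z|$ is the maximum norm, which we use for all distances.

## 3. FINDING AN EQUILIBRIUM ON A PATH IN LINEAR TIME

Let the players be $V_1,\dots,V_n$, and let $x_i$ be the probability that $V_i$ plays action 1 rather than action 0. Add dummy players $V_0$ and $V_{n+1}$ who affect nobody. The best response policy $\mathcal B_i$ is the set of pairs $(x_i,x_{i+1})$ for which some $x_0,\dots,x_{i-1}$ make all of $V_1,\dots,V_i$ play best responses. In particular, $\mathcal B_0=[0,1]^2$.

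We use the following form of the breakpoint policies of [8, 5].

*Definition 1.* A *chain* for $\mathcal B_i$ is a list $(v_0,u_1,v_1,\dots,u_m,v_m)$ of numbers in $[0,1]$, with $v_0=0$, $v_m=1$ and $0<v_j<1$ for $0<j<m$, such that the polygonal line through
$$(u_1,v_0),\ (u_1,v_1),\ (u_2,v_1),\ (u_2,v_2),\ \dots,\ (u_m,v_m)$$
lies in $\mathcal B_i$.

The list $(0,0,1)$ is a chain for $\mathcal B_0$.

### 3.1 Updating a Chain

Fix a chain for $\mathcal B_{i-1}$. Put $u_0=u_1$ and $u_{m+1}=u_m$, and let $I_j$ be the closed interval with endpoints $u_j$ and $u_{j+1}$. The line of the chain contains $I_j\times\{v_j\}$ for $0\le j\le m$.

When $V_{i-1}$ plays $u$ and $V_{i+1}$ plays $w$, the advantage to $V_i$ of action 1 over action 0 is
$$F(u,w)=(1-w)P(u)+wQ(u),$$
where $P$ and $Q$ are affine. A point $(u,v)$ of the line *supports* $(v,w)$ if $v$ is a best response to $u$ and $w$. Every supported point belongs to $\mathcal B_i$.

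Let $U^+$ be the subset of $[0,1]$ where $P,Q\ge0$, and let $U^-$ be the subset where $P,Q\le0$. We choose an interval $J$ as follows.

- If $Q-P$ does not take both signs on $[0,1]$, then $J=[0,1]$.
- Otherwise, let $u^*$ be the zero of $Q-P$. If $u^*\in U^-$, let $J$ be one of $[0,u^*]$ and $[u^*,1]$ that contains $u_1$, and call the points outside $J$ *low*.
- If $u^*\notin U^-$, then $u^*\in U^+$. Let $J$ be one of these two intervals that contains $u_m$, and call the points outside $J$ *high*.

Within $J$, call the points of $U^-$ *low*, those of $U^+\setminus U^-$ *high*, and the rest *middle*. Since $Q-P$ does not change sign on $J$, the middle points form an interval $M$, possibly empty. Either $P<0<Q$ throughout $M$, or $Q<0<P$ throughout $M$. For $u\in M$, the root of $F(u,\cdot)$ is
$$f(u)=\frac{P(u)}{P(u)-Q(u)}\in(0,1).$$

Among the indices $1,\dots,m$, let $b$ be the least for which $u_b$ is low, or $b=m+1$ if there is none. Let $a$ be the greatest index below $b$ for which $u_a$ is high, or $a=0$ if there is none. Thus $u_{a+1},\dots,u_{b-1}\in M$.

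LEMMA 1. *If $b=a+1$, form the list $(0,v_a,1)$. Otherwise, take*
$$v_a,\ f(u_{a+1}),\ v_{a+1},\ \dots,\ f(u_{b-1}),\ v_{b-1},$$
*reverse it if $Q<0<P$ on $M$, and then prepend 0 and append 1. The result is a chain for $\mathcal B_i$, and every point of its line is supported.*

PROOF. We first show that $I_a$ contains a point $u^+\in U^+$ if $a\ge1$. This is clear if $u_a\in U^+$. Otherwise $u_a\notin J$, $u^*\in U^+$ and $u_m\in J$. Then $a<m$, and $u_{a+1}$ is not high, so it lies in $J$. Hence $u^*\in I_a$.

Similarly, $I_{b-1}$ contains a point $u^-\in U^-$ if $b\le m$. Indeed, if $u_b\notin U^-$, then $u_b\notin J$, $u^*\in U^-$ and $u_1\in J$. So $b>1$ and $u_{b-1}\in J$, which gives $u^*\in I_{b-1}$.

Suppose that $b=a+1$. If $a=0$, then $u_1\in U^-$, so $(u_1,0)$ supports $(0,w)$ for every $w$. If $a=m$, then $(u_m,1)$ supports $(1,w)$ for every $w$. Otherwise $I_a$ contains both $u^+$ and $u^-$, so $F(\cdot,w)$ has a root in $I_a$ for every $w$.

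Now let $b>a+1$. We may assume that $P<0<Q$ on $M$, since the other case follows by replacing $w$ with $1-w$. The new line has four kinds of points.

- A point $(v,f(u_j))$ with $v$ between $v_{j-1}$ and $v_j$ is supported by $(u_j,v)$.
- A point $(v_j,w)$ with $a<j<b-1$ and $w$ between $f(u_j)$ and $f(u_{j+1})$ is supported because $f$ is continuous on $I_j\subseteq M$.
- For a point $(v_a,w)$ with $w\le f(u_{a+1})$, we have $F(u_{a+1},w)\le0$. If $a=0$, the point is supported by $(u_1,0)$. Otherwise $F(u^+,w)\ge0$, so $F(\cdot,w)$ has a root in $I_a$.
- For a point $(v_{b-1},w)$ with $w\ge f(u_{b-1})$, we have $F(u_{b-1},w)\ge0$. If $b=m+1$, the point is supported by $(u_m,1)$. Otherwise $F(u^-,w)\le0$, so there is a root in $I_{b-1}$.

The inner values $f(u_j)$ lie in $(0,1)$, as Definition 1 requires. □

Call the update *singular* if $P$ and $Q$ are linearly dependent. In that case $f$ is constant on $M$. If $b>a+1$, we then replace all entries between $v_a$ and $v_{b-1}$ by this single constant. The shortened line is contained in the original one, so its points are still supported. A singular update therefore produces at most five entries.

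In a nonsingular update, $f$ is an invertible fractional linear map, and it is strictly monotone on $M$.

### 3.2 The Two Passes

PROOF OF THEOREM 1. We keep the chain in consecutive cells of an array, with a flag for its direction. An update extends the occupied range by at most one cell at each end, so $O(n)$ cells suffice. We also keep the $u$-entries and the $v$-entries in two doubly linked lists sorted by value, each with its own direction flag.

Values are stored implicitly. Each sorted list has an invertible $2\times2$ matrix, and each entry stores a vector whose image under this matrix is its current value in homogeneous coordinates. We can thus read a value, create an entry, or apply an invertible fractional linear map to a whole list with $O(1)$ operations.

Consider a nonsingular update. As $M$ is an interval, the entries that are not middle form a prefix and a suffix of the sorted $u$-list. We enumerate them from the two ends, and find $b$ and $a$ from their array positions. We delete everything outside the range from $v_a$ to $v_{b-1}$, which includes all the enumerated entries. We then apply $f$ to the $u$-list, flipping its flag if $f$ is decreasing.

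The surviving values of this list lie in $(0,1)$, so the new entries 0 and 1 belong at its ends. They also belong at the ends of the array range. After inserting them, we exchange the roles of the two lists. The cost of the update is $O(1)$, plus $O(1)$ for each deleted entry.

At a singular update we save the old chain, delete all its entries, and build the structure afresh. Every update creates at most five entries, so the upstream pass costs $O(n)$ in total. At every update we also save $u_1$ and $u_m$.

The downstream pass starts at any point $(x_n,x_{n+1})$ of the last line. Given a point $(v,w)$ on the line for $\mathcal B_i$, it finds a supporting point $(u,v)$ on the line for $\mathcal B_{i-1}$. Such a point exists by Lemma 1, and we locate it as follows.

- If $v=0$ or $v=1$, Definition 1 leaves only $u=u_1$ or $u=u_m$, respectively.
- If $0<v<1$ and the update was nonsingular, then $F(\cdot,w)$ is not identically zero, and $u$ is its unique root.
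- If $0<v<1$ and the update was singular, we search the segments of the saved chain. This cost is charged to the deletion of its entries.

The resulting profile is an equilibrium, and this pass also costs $O(n)$.

Finally, represent each $f$ by an integer matrix with $O(L)$-bit entries, and use adjugates in place of inverses. Every value is then obtained from an $O(L)$-bit vector by $O(n)$ multiplications by such matrices, so it has $O(nL)$ bits. □

## 4. EVALUATING CIRCUITS IN THE PLANE

This section contains the construction shared by the two reductions.

### 4.1 The Source Problem

*Definition 2.* 2D-BROUWER. The input is a circuit computing a colouring $\chi:\{0,\dots,N-1\}^2\to\{1,2,3\}$, where $N\ge2$ is a power of two. A boundary point $(x,y)$ has colour 1 if $x\le0$, colour 2 if $x>0$ and $y\le0$, and colour 3 otherwise. A solution is a unit square of the grid whose corners carry all three colours.

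Chen and Deng [1] proved that this problem is PPAD-complete. We colour the rest of $\mathbf Z^2$ by the boundary rule. This creates no new solutions, since the only square that the rule makes trichromatic is $[0,1]^2$.

Let $\Delta$ be the triangle with vertices
$$T_1=(-4N,0),\qquad T_2=(4N,-4N),\qquad T_3=(4N,4N).$$
*Side $j$* of a triangle is the side opposite its $j$-th vertex.

Put $\gamma=1/400$. The *core* of $p\in\mathbf Z^2$ is the square $p+[\gamma,1-\gamma]^2$. For $k=0,\dots,99$, put $o_k=(k/100,k/100)$. The $k$-th *sample* of a point $z$ is $p_k=\lfloor z+o_k\rfloor$. We call $k$ *good* for $z$ if $z+o_k\in p_k+[2\gamma,1-2\gamma]^2$. Let $n_j(z)$ be the number of good $k$ with $\chi(p_k)=j$.

LEMMA 2. *Let $z\in\Delta$.*

*(a) At least 98 indices are good for $z$.*

*(b) If $z$ is within distance 1 of side $j$, then $n_j(z)=0$.*

*(c) If all three $n_j(z)$ are positive, then $\lfloor z\rfloor+[0,1]^2$ is a solution.*

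PROOF. In each coordinate, at most one of the points $z+o_k$ is closer than $1/200$ to an integer. This gives (a). All samples are corners of $\lfloor z\rfloor+[0,1]^2$, which gives (c).

For (b), it suffices to check that no lattice point of colour $j$ is within distance 2 of side $j$. Points of colour 1 have $x<N$, while side 1 lies on $x=4N$. Points of colour 2 have $x\ge1$ and $y\le N-1$, while side 2 lies on $y=2N+x/2$. Points of colour 3 have $x,y\ge1$, while side 3 lies on $y=-2N-x/2$. □

### 4.2 Sorting the Cores

*Definition 3.* A *bend* is a map $z\mapsto z+\ell(z)_+d$, where $\ell$ is a nonconstant affine function, $d\in\mathbf R^2$, and $\alpha=1+\ell(d)-\ell(0)$ is positive. A *bend program* is a composition of bends and translations, given by their rational coefficients.

The inverse of this bend is the bend $z\mapsto z-\ell(z)_+d/\alpha$. Hence bend programs are homeomorphisms, and they can be inverted efficiently.

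Let $\rho(t)$ be 0 for $t\le-\gamma$, 1 for $t\ge\gamma$, and affine in between. For a vector $d$ with first coordinate $d_1>-2\gamma$, the *cut* $z\mapsto z+\rho(x-\theta)d$ is a bend program. It consists of
$$z\mapsto z+\frac{(x-\theta+\gamma)_+}{2\gamma}\,d\qquad\text{followed by}\qquad z\mapsto z-\frac{(x-\theta-\gamma-d_1)_+}{2\gamma+d_1}\,d.$$

If $d=(D,g)$ with $D>0$, then the inverse of the cut is $(1+|g|/D)$-Lipschitz. To see this, let $(x',y')$ be the image of $(x,y)$. As functions of $x'$, the coordinate $x$ is 1-Lipschitz and $\rho(x-\theta)$ is $(1/D)$-Lipschitz, and we have $y=y'-g\rho(x-\theta)$. We also use cuts with the two coordinates exchanged.

LEMMA 3. *Given a circuit computing $c:\{0,\dots,2^r-1\}^2\to\{0,1\}$, one can construct in polynomial time a bend program $K$ such that $K^{-1}$ is 2-Lipschitz and the following holds for each $p$ in the domain of $c$. On the core of $p$, the map $K$ is a translation, and it sends this core into $\{x\ge\gamma\}$ if $c(p)=1$ and into $\{x\le-\gamma\}$ if $c(p)=0$.*

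PROOF. We simulate a machine with two stacks of bits, $X$ and $Y$, whose sequence of instructions does not depend on $p$. Each stack position has a positive integer weight, also independent of $p$, that exceeds the sum of the weights below it. We maintain the following invariant: the program built so far translates the core of $p$ to the core of the lattice point whose coordinates are the weighted sums of the two stacks. Initially the stacks hold the binary digits of $p$, with weights $1,2,4,\dots$.

*Reading.* Regard the top $k\le3$ bits of $X$ as an integer $s$, with the top bit most significant. Let $g$ be any integer-valued function of $s$, and let $D$ be a positive integer. Write $\theta_s$ for the total weight of the ones in $s$. For $s=2^k-1,\dots,1$, in this order, apply the cut with $\theta=\theta_s$ and $d=(D,g(s)-g(s-1))$. Then translate by $(0,g(0))$.

By the condition on the weights, a core lies in $\{x\ge\theta_s+\gamma\}$ if its top bits have value at least $s$, and in $\{x\le\theta_s-\gamma\}$ otherwise. The earlier cuts preserve this, because they move only cores of larger value, and they move them to the right. So a core with value $s$ is translated by $(Ds,g(s))$.

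We account for the term $Ds$ by adding $D,2D,\dots,2^{k-1}D$ to the top $k$ weights. This preserves the condition on the weights. Thus a read adds $g(s)$ to $y$ and leaves the bits of $X$ unchanged. The stack $Y$ is read in the same way.

*Moving.* Let $\pi:\{0,1\}^k\to\{0,1\}^{k'}$ be injective, with $k,k'\le3$. We can pop $s$ from $X$ and push $\pi(s)$ onto $Y$ with two reads. First read $X$ with $g(s)=H\pi(s)$, where $H$ is one more than the total weight of $Y$. This pushes $\pi(s)$ with weights $H,2H,\dots$. Then read these new bits of $Y$. They determine $s$, so we can subtract from $x$ the current weight of the ones in $s$. Moves from $Y$ to $X$ are symmetric.

*Evaluating the circuit.* View the stacks as a tape, with the head between their tops. Moves can shift the head and exchange adjacent bits. They can also insert the negation of a bit, or the conjunction of two adjacent bits, while keeping the arguments. Polynomially many moves therefore evaluate the circuit and leave $c(p)$ on top of $X$. A final translation to the left by the weight of this bit puts the cores in the required half-planes.

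*Choosing $D$.* The total number $\kappa$ of cuts is known before any weight is chosen. In each read, take
$$D=2\kappa\bigl(1+\max_s|g(s)-g(s-1)|\bigr).$$
Then $K^{-1}$ has Lipschitz constant at most $(1+1/(2\kappa))^\kappa<2$. Each read multiplies the total weight by $O(\kappa)$, so all coefficients have polynomially many bits. □

For each colour $j$, apply Lemma 3 on $\{0,\dots,16N-1\}^2$ to the predicate $\chi(p-(8N,8N))=j$. Let $K_{k,j}$ be the resulting program, preceded by the translation by $o_k+(8N,8N)$. These programs have the following property.

(∗) If $k$ is good for $z\in\Delta$, then $K_{k,j}$ is a translation on the ball of radius $\gamma$ about $z$. It maps this ball into $\{x\ge\gamma\}$ if $\chi(p_k)=j$, and into $\{x\le-\gamma\}$ otherwise.

### 4.3 Recording the Samples as a Displacement

With no spare register in which to count the samples, we record them by moving the point itself. Put
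$$e_1=(1,0),\qquad e_2=(0,1),\qquad e_3=(-1,-1),\qquad \eta=\gamma/1000.$$

LEMMA 4. *One can construct in polynomial time a bend program $\Phi$ such that, for all $z\in\Delta$,*
$$\Bigl|\Phi(z)-z-\eta\sum_j n_j(z)e_j\Bigr|\le12\eta.$$

PROOF. Let $E_j$ be the cut $z\mapsto z+\rho(x)\eta e_j$. Let $\Phi$ be the composition, in any order, of the 300 maps $K_{k,j}^{-1}\circ E_j\circ K_{k,j}$.

Since $K_{k,j}^{-1}$ is 2-Lipschitz, each factor moves every point of the plane by at most $2\eta$. Starting from $z$, the input to each factor is therefore within $600\eta$ of $z$. This input and its translate by $\eta e_j$ both lie in the ball of radius $\gamma$ about $z$.

By (∗), a factor with good $k$ adds exactly $\eta e_j$ if $\chi(p_k)=j$, and does nothing otherwise. There are at most six other factors, and together they contribute at most $12\eta$. □

## 5. PPAD-COMPLETENESS OF THREE-ACTION GAMES ON A CYCLE

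Our players will enforce rational maps rather than bends. We first approximate $\Phi$ by such maps, and then build the game.

### 5.1 Replacing Bends by Rational Maps

*Definition 4.* A *gate* maps $z=(x,y)$ to $(x',y')$, where
$$y'=d(z),\qquad x'=\frac{b(z)y'+c(z)}{a(z)},$$
and $a,b,c,d$ are affine functions with rational coefficients. A sequence of gates is *$B$-safe* on a set $S$ if its coefficients are at most $B$ in absolute value and, on every input from $S$, each gate is evaluated at a point where
$$1/B\le a\le B\qquad\text{and}\qquad |b|,|c|,|d|\le B.\tag{1}$$

LEMMA 5. *Given a bend program, a rational box $S$ and a rational $\delta>0$, one can compute in polynomial time an integer $B$ and a sequence of gates that is $B$-safe on $S$ and is within $\delta$ of the bend program throughout $S$.*

PROOF. Call a family of maps *realizable* if it has the property in the lemma, with the parameters of the map included in the input. If a map requires a coordinate to be positive, we consider only boxes in that open half-plane. We use two closure rules.

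- *Composition.* Suppose that polynomially many realizable maps are composed, and that each is $2^{\mathrm{poly}}$-Lipschitz on a box of polynomial bit size containing a $2^{-\mathrm{poly}}$-neighbourhood of its inputs. Errors are then amplified by at most $2^{\mathrm{poly}}$, so the composition is realizable.
- *Limits.* If $\Psi_\tau$ is realizable and $\Psi_\tau=\Psi+O(\tau)$ for small $\tau>0$, then $\Psi$ is realizable, by taking $\tau$ with polynomially many bits.

In the second rule and below, the implied constant is at most $2^{\mathrm{poly}}$, and "small" means below $2^{-\mathrm{poly}}$. These polynomials are in the bit size of the box and of the parameters other than $\tau$. All our expansions satisfy these conditions: each is Taylor's theorem for a fixed formula whose denominators and radicands are at least $2^{-\mathrm{poly}}$. The same observation supplies the Lipschitz bounds for the first rule. We nest the rules only to constant depth, so all sizes stay polynomial.

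We describe maps by assignments to two registers. Affine maps are gates, so the registers can be scaled and exchanged. The following assignments are also gates, whenever the denominator is positive:
$$x\leftarrow x+y^2,\quad x\leftarrow xy,\quad x\leftarrow \frac xy,\quad x\leftarrow x+\frac1y,\quad x\leftarrow\frac1x,\quad x\leftarrow \frac{x(y-\tau/2)}{y}.$$
Call $g$ a *shear function* if $x\leftarrow x+g(y)$ is realizable. A rational linear combination of polynomially many shear functions is again a shear function. Throughout, $A$ is a positive rational parameter.

*Step 1: $1/(y^2+A)$ is a shear function.* Replace $x$ by $v=y^2+A+\tau x$, which is at least $A/2$ for small $\tau$. Next replace $y$ by $y'=y(v-\tau/2)/v$. Finally, replace $v$ by
$$\frac{v-A-y'^2}{\tau}=x+\frac{y^2}{v}-\frac{\tau y^2}{4v^2}.$$
The result is $\bigl(x+1-A/(y^2+A),\,y\bigr)+O(\tau)$, which proves the claim.

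*Step 2: $s=\sqrt{y^2+A}$, $1/s$ and $y_+$ are shear functions.* Put $u=y^2+A$. We have
$$\frac{e^t}{u+e^{2t}}=\frac{\operatorname{sech}(t-\frac12\ln u)}{2\sqrt u},$$
and the Fourier transform of $\operatorname{sech}$ is $\omega\mapsto\pi\operatorname{sech}(\pi\omega/2)$. For an integer $M\ge1$, Poisson summation therefore gives
$$\frac{2}{\pi M}\sum_{k\in\mathbf Z}\frac{e^{k/M}}{u+e^{2k/M}}=\frac{1+\vartheta}{\sqrt u},\qquad|\vartheta|\le2\sum_{j\ge1}\operatorname{sech}(\pi^2jM)\le5e^{-\pi^2M}.$$
The terms with $|k|>M^2$ contribute at most $(1+1/u)e^{-M}$. Discard them and round the remaining coefficients. With polynomially large $M$, this approximates $1/\sqrt u$ on the box, to any prescribed exponential accuracy, by a sum $\sum_k c_k/(u+A_k)$ with rational $c_k$ and positive rational $A_k$.

Multiplying by $u$ shows that $\sum_kc_k\bigl(1-A_k/(u+A_k)\bigr)$ approximates $\sqrt u$. Both sums are shear functions by Step 1, and hence so are $1/s$ and $s$. Finally, the shear function
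$$h_A(y)=\tfrac12\bigl(y+\sqrt{y^2+A}\bigr)$$
satisfies $|h_A(y)-y_+|\le\sqrt A/2$. Taking $A=\tau^2$ shows that $y_+$ is a shear function.

*Step 3: multiplying or dividing $x$ by $y^2+A$ is realizable.* Let $\sigma$ be $s$ or $1/s$. Perform
$$x\leftarrow\sigma+\tau x,\qquad x\leftarrow1/x,\qquad x\leftarrow(1/\sigma-x)/\tau.$$
This replaces $x$ by $x/(\sigma(\sigma+\tau x))=x/\sigma^2+O(\tau)$.

*Step 4: $y\leftarrow h_A(y)$ and its inverse are realizable.* The inverse of $h=h_A$ is $f_A(t)=t-A/(4t)$ on $t>0$. Write $f=f_A$. Both $f$ and $h$ are shear functions. Since $f'(t)=(t^2+A/4)/t^2$, Step 3 lets us multiply or divide one register by $f'(t)$ when the other holds $t>0$.

Starting from $(x,y)$, replace $x$ by $t=h(y)+\tau x$, which is positive for small $\tau$. Then replace $y$ by
$$y-f(t)=-\tau xf'(t)+O(\tau^2).$$
Dividing this register by $-\tau f'(t)$ and exchanging the registers gives $(x,h(y))+O(\tau)$.

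For the inverse, start from $(x,t)$ with $t>0$. Replace $x$ by $v=f(t)+\tau xf'(t)$, and then replace $t$ by $t-h(v)=-\tau x+O(\tau^2)$. Dividing this register by $-\tau$ and exchanging the registers gives $(x,f(t))+O(\tau)$.

*Step 5: bends are realizable.* Consider a bend with $d\ne0$, and change coordinates affinely so that $y=\ell(z)$. If $\alpha=1$, choose the other coordinate so that $d=(1,0)$. The bend is then $x\leftarrow x+y_+$, which is covered by Step 2.

If $\alpha\ne1$, choose the other coordinate so that $d=(0,\alpha-1)$. The bend is then $y\leftarrow y+(\alpha-1)y_+$. By Step 4 we can realize
$$y\leftarrow f_{\alpha A}\bigl(\alpha h_A(y)\bigr)=y+(\alpha-1)h_A(y),$$
and with $A=\tau^2$ this is within $O(\tau)$ of the bend.

Bends have global Lipschitz constants of polynomial bit size. All intermediate values of a bend program on $S$ are therefore bounded by $2^{\mathrm{poly}}$, and the composition rule completes the proof. □

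### 5.2 Enforcing a Gate

We use pairs of three-action players $Z$ and $W$. We say that $Z$ *avoids* $W$ if $Z$ receives $-1$ when their actions coincide and 0 otherwise. Write $\zeta$ and $\omega$ for their mixed strategies, and $\varphi_j$ for the expected payoff to $W$ of action $j$.

LEMMA 6. *Suppose that $Z$ avoids $W$. In an $\epsilon$-Nash equilibrium, either*

*(i) all three $\varphi_j$ are within $6\epsilon$ of their maximum, or*

*(ii) some $j$ has $\zeta_j\le6\epsilon$ and $\varphi_j\ge\max_i\varphi_i-3\epsilon$.*

PROOF. If every $\omega_j$ is at least $1/6$, the equilibrium condition for $W$ gives (i). Otherwise, choose $j$ with $\omega_j\ge1/3$. The condition for $W$ gives the bound on $\varphi_j$. For $Z$, action $j$ is worse than the best action by at least $1/6$, so $\zeta_j\le6\epsilon$. □

Fix a gate and a number $B\ge1$, and put $R=8B^2$. Let the strategy of $Z$ represent the point
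$$z'=(x',y')=\zeta_1(-R^2,0)+\zeta_2(R^2,-R)+\zeta_3(R^2,R).$$
Suppose that the input $z$ of the gate is an affine function of the strategy of the other neighbour of $W$. Put
$$G_1=a(z)x'-b(z)y'-c(z),\qquad G_2=y'-d(z).$$
Let $Z$ avoid $W$, and give $W$ the payoffs
$$\varphi_1=-G_1,\qquad\varphi_2=G_1-G_2,\qquad\varphi_3=G_1+G_2.$$
These are affine in the strategy of each neighbour separately, as Section 2 requires.

LEMMA 7. *Let $\epsilon\le1/(100BR^2)$. In any $\epsilon$-Nash equilibrium in which (1) holds at $z$, the point $z'$ is within $6B^2\epsilon$ of the value of the gate at $z$.*

PROOF. We first show that if $z'$ lies on side $j$ of its triangle, then $\varphi_j\le\max_i\varphi_i-1$.

On side 1 we have $x'=R^2$ and $|y'|\le R$, so $G_1\ge R^2/B-BR-B\ge1$. Hence $\max(\varphi_2,\varphi_3)\ge\varphi_1+2$.

On side 3 we have $z'=((2\lambda-1)R^2,-\lambda R)$ for some $\lambda\in[0,1]$. If $G_2\le-1$, then $\varphi_2\ge\varphi_3+2$. Otherwise $|y'|=\lambda R<2B$, so $\lambda<1/4$ and $x'\le-R^2/2$. In that case $G_1\le-32B^3+3B^2$ and $G_2\le B$, so $\varphi_1-\varphi_3=-2G_1-G_2\ge1$. Side 2 is symmetric.

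Suppose that case (ii) of Lemma 6 holds. Then $z'$ is within $12\epsilon R^2$ of side $j$. Moving it to that side changes each difference of payoffs by at most $72\epsilon BR^2\le0.72$. Since $0.72+3\epsilon<1$, this contradicts the claim above.

So case (i) holds, and it gives $|G_1|,|G_2|\le3\epsilon$. The error in $y'$ is thus at most $3\epsilon$, and the error in $x'$ is at most $B(3\epsilon+3B\epsilon)\le6B^2\epsilon$. □

### 5.3 Closing the Cycle

PROOF OF THEOREM 2. Given an instance of 2D-BROUWER, construct $\Phi$ as in Lemma 4. By Lemma 5, we can find gates $g_1,\dots,g_m$ that are $B_0$-safe on $\Delta$ and whose composition is within $\eta/2$ of $\Phi$ there.

Put $B=2B_0$. Within distance $1/B^2$ of a point at which a gate is evaluated in an exact run from $\Delta$, the bounds (1) hold with this $B$. On that neighbourhood the gate is $C$-Lipschitz, for some $C\ge2$ that is polynomial in $B$.

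The players, in cyclic order, are
$$Z_0,\ W_1,\ Z_1,\ \dots,\ W_m,\ Z_m,\ W_0.$$
The strategy $\zeta$ of $Z_0$ represents the point $z_0=\sum_j\zeta_jT_j\in\Delta$. For $t\ge1$, the pair $W_t,Z_t$ enforces $g_t$ as in Section 5.2, with input $z_{t-1}$ and output $z_t$.

It remains to describe $Z_0$ and $W_0$. Define
$$\lambda_1(x,y)=2x-y,\qquad\lambda_2(x,y)=2y-x,\qquad\lambda_3(x,y)=-x-y.$$
These functions sum to zero, and $\lambda_j(e_i)$ is 2 if $i=j$ and $-1$ otherwise. Let $Z_0$ avoid $W_0$, and give $W_0$ the payoffs $\varphi_j=\lambda_j(z_m-z_0)/(3\eta)$.

Choose a rational $\epsilon>0$ with polynomially many bits such that
$$\epsilon\le\frac1{100BR^2},\qquad\epsilon\le\frac1{48N},\qquad6B^2C^m\epsilon\le\min\Bigl(\frac1{B^2},\frac\eta2\Bigr).$$

Consider an $\epsilon$-Nash equilibrium. We claim that $z_t$ is within $6B^2\epsilon(C^t-1)$ of the $t$-th point of the exact run from $z_0$. This holds for $t=0$. If it holds for $t-1$, then (1) holds at $z_{t-1}$, so Lemma 7 applies. The previous error is multiplied by at most $C$, and at most $6B^2\epsilon$ is added, which proves the claim for $t$.

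It follows that $|z_m-\Phi(z_0)|\le\eta$. Writing $n_j=n_j(z_0)$, we obtain from Lemma 4 that
$$\Bigl|\varphi_j-n_j+\frac{n_1+n_2+n_3}{3}\Bigr|\le13.$$
By Lemma 2(a), if $n_j=0$ then $\varphi_j<-19$. On the other hand, $\max_j\varphi_j\ge0$, because the three payoffs sum to zero.

Apply Lemma 6 to $Z_0$ and $W_0$. In case (ii), the point $z_0$ is within $48N\epsilon\le1$ of side $j$. Then $n_j=0$ by Lemma 2(b), which contradicts $\varphi_j\ge-3\epsilon$. So case (i) holds. Every $\varphi_j$ is then at least $-6\epsilon$, and so every $n_j$ is positive. By Lemma 2(c), rounding $z_0$ solves the instance. □

## 6. PPAD-COMPLETENESS OF FOUR-ACTION POLYMATRIX GAMES ON A PATH

A path has no second route along which the result can return to the first player. We therefore let the players $Z_t$ carry the point away from $Z_0$, while the players $W_t$ between them carry the sample counts back. The fourth actions compute both the nonlinear term of a bend and the outcome of a test.

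Let $\Pi$ be the plane of vectors in $\mathbf R^3$ whose coordinates sum to zero. We identify $(x,y)\in\mathbf R^2$ with $(x,y,-x-y)\in\Pi$. We describe a mixed strategy on four actions by a pair $(X,r)$. Here $r$ is the probability of action 4, and $X\in\Pi$ is the vector of the first three probabilities minus their mean.

LEMMA 8. *Let $X^*,Y^*\in\Pi$ and $\Lambda\in\mathbf R$ have all their coordinates in $[-1/100,1/100]$. Suppose that $Z$ plays $(X,r)$, that $W$ plays $(Y,s)$, and that their actions have the following expected payoffs.*

| | action $i\le3$ | action 4 |
|---|---|---|
| $W$ | $(X-X^*)_i$ | $\Lambda-r$ |
| $Z$ | $(Y^*-Y)_i$ | $s-1/100$ |

*If both play best responses, then $X=X^*$, $Y=Y^*$, $r=\Lambda_+$ and $100s\in[0,1]$. Moreover, $100s=1$ if $\Lambda>0$, and $s=0$ if $\Lambda<0$.*

PROOF. The expected payoffs of $W$ and $Z$ are, respectively,
$$\langle Y,X-X^*\rangle+s(\Lambda-r)\qquad\text{and}\qquad\langle X,Y^*-Y\rangle+r(s-1/100).$$
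Let $(r^*,s^*)$ be $(\Lambda,1/100)$ if $\Lambda\ge0$, and $(0,0)$ otherwise. For all sufficiently short $\delta,\delta'\in\Pi$, the pairs $(Y^*+\delta,s^*)$ and $(X^*+\delta',r^*)$ are mixed strategies. Neither deviation is profitable. Adding the two inequalities gives
$$\langle\delta,X-X^*\rangle+\langle\delta',Y^*-Y\rangle+\bigl[(s^*-s)(\Lambda-r)+(r^*-r)(s-1/100)\bigr]\le0.$$
The bracket equals 0 if $\Lambda\ge0$, and equals $-s\Lambda+r/100\ge0$ otherwise. As the directions of $\delta$ and $\delta'$ are arbitrary, $X=X^*$ and $Y=Y^*$. So the first three actions of both players have payoff 0.

If $s>1/100$, then $r=1>\Lambda$, which forces $s=0$. Hence $s\le1/100$. It follows that $r\ge\Lambda$, since $r<\Lambda$ would force $s=1$. If $r>\Lambda$, then $s=0$, and therefore $r=0$. This proves that $r=\Lambda_+$, and that $s=0$ when $\Lambda<0$. Finally, if $\Lambda>0$ then $r>0$, which requires $s\ge1/100$. □

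PROOF OF THEOREM 3. Given an instance of 2D-BROUWER, form the following sequence of steps. For each of the 300 pairs $(k,j)$, run $K_{k,j}$, then perform a *test* that leaves the point unchanged, and then run $K_{k,j}^{-1}$. Write step $t$, for $t=1,\dots,m$, as
$$z\mapsto z+c_t+\ell_t(z)_+d_t.$$
For the test of $(k,j)$, take $c_t=d_t=0$ and $\ell_t(z)=x$, and let $h_t\in\Pi$ be the $j$-th unit vector minus $(1/3,1/3,1/3)$. For all other steps let $h_t=0$.

The players, in order along the path, are $Z_0,W_1,Z_1,\dots,W_m,Z_m$. The player $Z_0$ has three actions, and its strategy $\zeta$ represents $z_0=\sum_j\zeta_jT_j$. One of its actions can be duplicated to make four. For $t\ge1$, let $Z_t$ play $(X_t,r_t)$ and let $W_t$ play $(Y_t,s_t)$. For a scale $\mu\in(0,1)$, define
$$z_t=\mu^{-t}(X_t+r_td_t)+c_t,\qquad H_t=\mu^{t-m}Y_t+100s_th_t,\qquad H_{m+1}=0.$$
Give $W_t$ and $Z_t$ the payoffs of Lemma 8 with
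$$X^*=\mu^tz_{t-1},\qquad\Lambda=\mu^t\ell_t(z_{t-1}),\qquad Y^*=\mu^{m-t}H_{t+1}.$$
Action $j$ of $Z_0$ has payoff $-(H_1)_j$. Each of these payoffs is a sum of affine functions of single neighbours, so this is a polymatrix game on a path.

When $X^*$, $\Lambda$ and $Y^*$ are expanded in terms of probabilities, every term contains a positive power of $\mu$. We can therefore choose $\mu$, with polynomially many bits, so that the bounds of Lemma 8 hold at every strategy profile.

Now consider a Nash equilibrium. By Lemma 8,
$$z_t=z_{t-1}+c_t+\ell_t(z_{t-1})_+d_t\qquad\text{and}\qquad H_t=H_{t+1}+100s_th_t.$$
Thus the test of $(k,j)$ is applied to the point $K_{k,j}(z_0)$. Its outcome $100s_t$ lies in $[0,1]$. If $k$ is good for $z_0$, then by (∗) the outcome is 1 when $\chi(p_k)=j$ and 0 otherwise.

Let $\nu_j$ be the sum of the outcomes of the 100 tests for colour $j$. Then
$$n_j(z_0)\le\nu_j\le n_j(z_0)+2,\qquad (H_1)_j=\nu_j-\frac{\nu_1+\nu_2+\nu_3}{3}.$$
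So $Z_0$ plays only actions that minimize $\nu_j$.

Let $j$ maximize $\nu_j$. Then $\nu_j\ge98/3$, so $n_j(z_0)>0$. By Lemma 2(b), the point $z_0$ is not on side $j$, which means that $\zeta_j>0$. Hence $j$ also minimizes $\nu_j$, and all three sums are at least $98/3$. All three counts $n_j(z_0)$ are therefore positive, and Lemma 2(c) gives a solution. □

## 7. OPEN PROBLEMS

On paths, Theorems 1 and 3 leave one number of actions undecided.

PROBLEM 1. *Is it PPAD-hard to find an exponentially accurate Nash equilibrium of a three-action graphical game on a path?*

Neither of our reductions answers this. The first returns its result around the cycle, and the second needs a fourth action to pass test outcomes from the outgoing players to the returning ones. We also do not know whether Theorem 2 holds for polymatrix games, since the gates of Section 5 rely on products.

On the algorithmic side, it would be interesting to extend Theorem 1 to cycles. Our algorithm discards all but one curve of each best response policy, and on a cycle there is no evident reason for that curve to contain an equilibrium.
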